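# Distributionally Robust Games with Distortion Risk Measures: The Size of the Equilibrium System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loizou studied finite games whose players minimize worst-case CVaR over all payoff distributions with a given bounded polyhedral support, a given mean and bounded mean absolute deviation. He showed that the equilibria are a projection of the solutions of a multi-linear system. We keep this ambiguity set, allow arbitrary right-continuous distortion risk measures, and classify the size that such a system must have. Fix the number of players and their distortions, and require the system to be linear in its auxiliary variables, as Loizou's is. The worst-case size is at most linear in the dimensions of the game if the conjugates of the distortions are piecewise linear. Otherwise it is singly exponential if they are piecewise rational, and doubly exponential if they are only semialgebraic. In all remaining cases no function of the dimensions bounds it. These bounds are unconditional. If one conjugate is $C^3$ with positive second derivative on some interval, it is also #P-hard to check whether a pure profile of a two-player game is an equilibrium, or to compute an equilibrium to an accuracy given in binary.

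## 1 INTRODUCTION

Finite games have mixed equilibria when the payoffs are known (Nash, 1951) and when they follow a known prior (Harsanyi, 1967). Aghassi and Bertsimas (2006) replaced the prior by an uncertainty set. For polyhedral sets they described the equilibria by a multi-linear system.

Loizou (2016) considered risk-averse players who know only the support of the payoff matrix, its mean and a bound on its mean absolute deviation. Each player minimizes the worst-case Conditional Value at Risk (CVaR) of his loss. The main theorem of that paper represents the equilibria as a projection of the solutions of a multi-linear system whose size is linear in the dimensions of the game.

More recently, Gangwani and Sinha (2026) studied coherent risk measures when the payoff distribution is an explicit list of samples. For CVaR, mean-deviation and mean-semideviation they gave multi-linear complementarity programs, and they placed exact equilibria in FIXP and approximate equilibria in PPAD. For a single decision maker, Cai et al. (2025) and Pesenti et al. (2024) showed that over many ambiguity sets a distortion risk measure has the same worst case as its concave envelope, so that the problem becomes convex. These results might suggest that Loizou's theorem extends to all distortion risk measures.

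In this paper we determine how far it extends. Every right-continuous distortion belongs to one of four types, according to its conjugate function. The required size of the system is linear, singly exponential, doubly exponential or unbounded, respectively. Value at Risk and finite mixtures of CVaR are of the first type. The expected worst of two independent draws is of the second, the expected worst of three draws is of the third, and the exponential spectral measure is of the fourth. For the last three examples, and for every distortion of the second or third type, even checking an equilibrium is #P-hard.

Two earlier hardness results are related to ours. Worst-case entropic risk, which is not a distortion risk measure, is NP-hard to evaluate under mean and support information (Chen and Sim, 2024; see Kuhn et al., 2025, Section 5.3). Two-stage stochastic programs with many independent random parameters are #P-hard at high accuracy (Hanasusanto et al., 2016). In our games the integrals are one-dimensional, and the difficulty comes from the exponentially many atoms of the worst-case distribution. We obtain these atoms from the cube of Klee and Minty (1972), whose exponential planar shadow is due to Gärtner et al. (2013). The quadratic identity that we use on this cube follows an idea of Pardalos and Vavasis (1991).

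Section 2 fixes the notation and Section 3 describes the model. Section 4 states the main results. Section 5 treats particular risk measures, Section 6 gives an example, and Section 7 concludes. The proofs are in the appendix.

## 2 NOTATIONS AND DEFINITIONS

There are $N\ge2$ players. Player $i$ has $a_i\ge2$ actions and a mixed strategy $x^i$ in the simplex $S_{a_i}$. We write $S=\prod_iS_{a_i}$, and $e$ is the all-ones vector. A payoff matrix is identified with a vector $p\in\mathbb R^n$, where $n=N\prod_ia_i$. The expected payoff of player $i$ is

$$\pi_i(p;x)=p^\top Y^i(x^{-i})\,x^i ,$$

where the entries of the matrix $Y^i(x^{-i})$ are zeros and products of the opponents' probabilities. The ambiguity set is that of Loizou (2016):

$$\mathcal F=\{Q:\ Q[\tilde p\in\mathcal U]=1,\ \ \mathbb E_Q\tilde p=m,\ \ \mathbb E_Q\|\tilde p-m\|_1\le s\}.$$

Here $\mathcal U=\{p:Wp\le h\}$ is bounded, $W$ has $r$ rows, $m\in\mathcal U$ and $s\ge0$. The *dimension* of the game is $L=n+r$. The data are real, except in statements about computational complexity, where they are rational.

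**Definition 2.1.** A *multi-linear system* for a set $X\subseteq S$ is a system $A(x)w\le b(x)$ such that

$$X=\{x\in S:\ A(x)w\le b(x)\text{ for some }w\}.$$

The entries of $A$ and $b$ are real polynomials that are affine in each $x^i$. The *size* of the system is the number of constraints plus the number of auxiliary variables $w$.

Loizou's system has this form. Systems that also contain products of auxiliary variables are treated in Corollary 4.4.

A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

## 3 THE MODEL

### 3.1 Distortions and Main Assumptions

**Definition 3.1** (see Yaari, 1987). A *distortion* is a nondecreasing right-continuous function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. The risk of a bounded loss $X\ge a$ is

$$\rho_g^Q(X)=a+\int_a^\infty g(Q[X>z])\,dz .$$

This functional is monotone and positively homogeneous, and it commutes with the addition of constants. The choice $g(\tau)=\min\{\tau/\varepsilon,1\}$ gives $\mathrm{CVaR}_\varepsilon$.

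Each player $i$ has a distortion $g_i$. The distortions and $\mathcal F$ are common knowledge, and there is no private information.

**Definition 3.2.** The worst-case risk of player $i$ is

$$R_i(x)=\sup_{Q\in\mathcal F}\rho^Q_{g_i}\big(-\pi_i(\tilde p;x)\big).$$

A profile $x$ is a *$\delta$-equilibrium* if $R_i(x)\le R_i(x^{-i},u^i)+\delta$ for all $i$ and all $u^i\in S_{a_i}$. It is an *equilibrium* if this holds with $\delta=0$.

Let $\hat g$ be the least concave majorant of $g$. It is a continuous distortion, and it is affine on each component of the open set $\{\hat g>g\}$. Its right derivative $\varphi$ is nonincreasing and has integral 1. The *conjugate* of $g$ is

$$G(\lambda)=\max_{0\le\tau\le1}\,\big(g(\tau)-\lambda\tau\big)=\int_0^1[\varphi(\tau)-\lambda]^+\,d\tau,\qquad\lambda\in\mathbb R .$$

**Definition 3.3.** The *type* of $g$ is the number of the first of the following statements that holds. "Piecewise" always means with finitely many pieces.

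1. $G$ is piecewise linear.
2. $G$ is piecewise a rational function.
3. $G$ is semialgebraic.
4. $G$ is not semialgebraic.

### 3.2 Relation to Robust Games

A measurable path $p:(0,1)\to\mathcal U$ is *admissible* if $\int p=m$ and $\int\|p-m\|_1\le s$. The next statement adapts the envelope argument of Cai et al. (2025) and Pesenti et al. (2024) to our model.

**Proposition 3.1.** *Let $\mathcal C_i=\{\int_0^1\varphi_i(\tau)p(\tau)\,d\tau:\ p\text{ admissible}\}$. Then*

$$R_i(x)=-\inf_{\bar p\in\mathcal C_i}\pi_i(\bar p;x).$$

*In particular, the game depends on $g_i$ only through $\hat g_i$, and it has an equilibrium.*

## 4 COMPUTING THE EQUILIBRIA

We begin with type 1. A distortion is of type 1 exactly when $\varphi$ takes finitely many values.

**Theorem 4.1 (The system for type 1).** *Suppose that $\varphi_i$ takes the values $\lambda^i_1,\dots,\lambda^i_{k_i}$ on intervals of lengths $\alpha^i_1,\dots,\alpha^i_{k_i}$ that partition $(0,1)$. For $x\in S$, Conditions 1 and 2 are equivalent.*

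**Condition 1)** *$x$ is an equilibrium.*

**Condition 2)** *For every player $i$ there are $v\in\mathbb R$, $\gamma\ge0$, $\beta\in\mathbb R^n$ and, for $l\le k_i$, vectors $d_l,f_l\in\mathbb R^n$ and $\xi_l\in\mathbb R^r_+$ such that*

$$
\begin{gathered}
Wd_l\le h-Wm,\qquad -f_l\le d_l\le f_l,\qquad \sum_l\alpha_ld_l=0,\\
\sum_l\alpha_le^\top f_l\le s,\qquad Y^\top\Big(m+\sum_l\alpha_l\lambda_ld_l\Big)\le ve,
\end{gathered}\tag{1}
$$

$$
\begin{gathered}
-\gamma e\le\lambda_lYx^i+W^\top\xi_l-\beta\le\gamma e,\\
m^\top Yx^i-\gamma s-\sum_l\alpha_l(h-Wm)^\top\xi_l\ge v .
\end{gathered}\tag{2}
$$

*Here $Y=Y^i(x^{-i})$, $\lambda_l=\lambda^i_l$ and $\alpha_l=\alpha^i_l$.*

CVaR at level $\varepsilon<1$ is the case of the two values $1/\varepsilon$ and $0$, with lengths $\varepsilon$ and $1-\varepsilon$.

Now fix $N$ and $g_1,\dots,g_N$. For each game, take the least size of a multi-linear system for its set of equilibria, or $\infty$ if there is none. Let $\Sigma(L)$ be the supremum of these sizes over all games of dimension at most $L$. Implied constants may depend on $N$ and on the distortions. The following is our main result.

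**Theorem 4.2 (Classification).** *The growth of $\Sigma$ is governed by the largest type among $g_1,\dots,g_N$.*

1. *If it is 1, then $\Sigma(L)=O(L)$.*
2. *If it is 2, then $2^{\Omega(L)}\le\Sigma(L)\le2^{L^{O(1)}}$.*
3. *If it is 3, then $\Sigma(L)=2^{2^{\Theta(L)}}$.*
4. *If it is 4, then $\Sigma(L)=\infty$ for all sufficiently large $L$.*

Thus a system whose size is bounded in terms of the dimension exists exactly when all conjugates are semialgebraic. One of polynomial size exists exactly when they are all piecewise linear.

For type 1, Theorem 4.1 reduces checking an equilibrium to linear programming. Curvature of the conjugate makes this task hard. Call $g$ *curved* if $G$ is $C^3$ with $G''>0$ on some open interval. A semialgebraic function is piecewise analytic, so every distortion of type 2 or 3 is curved.

**Theorem 4.3 (Hardness).** *Fix a curved distortion $g_1$ and any distortion $g_2$. For two-player games, the following problems are #P-hard under polynomial-time Turing reductions.*

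1. *Decide whether a given pure profile is an equilibrium.*
2. *Given a rational $\delta>0$ in binary, find a $\delta$-equilibrium of a game that has a unique equilibrium.*

*This holds even if player 1 has two actions and the payoffs of player 2 are certain.*

In a *general* system, the constraints may be any real polynomials of degree at most one in each scalar variable. Products of auxiliary variables are then allowed. Below, $\exists\mathbb R$ is the class of problems that reduce to the existential theory of the reals.

**Corollary 4.4.** *If $\Sigma$ is defined by general systems, then $\Sigma(L)\ge2^{\Omega(L)}$ in case 3 of Theorem 4.2, and case 4 is unchanged.*

*Moreover, let $g_1$ be curved, for instance of type 2. Unless $\mathrm{PP}\subseteq\exists\mathbb R$, no polynomial-time algorithm produces a general system with rational coefficients for the equilibria of every two-player game.*

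## 5 THE RISK MEASURE

All four types occur among standard risk measures. Table 1 gives each conjugate on the stated range. Outside that range, $G$ equals $1-\lambda$ or $0$.

*Table 1: Types of some risk measures.*

| Risk measure | $g(\tau)$ | $G(\lambda)$ | Type |
|---|---|---|---|
| CVaR | $\min\{\tau/\varepsilon,1\}$ | $[1-\varepsilon\lambda]^+$ for $\lambda\ge0$ | 1 |
| Value at Risk (upper quantile) | $\mathbf 1[\tau\ge\varepsilon]$ | $[1-\varepsilon\lambda]^+$ for $\lambda\ge0$ | 1 |
| Worst of two draws | $1-(1-\tau)^2$ | $(2-\lambda)^2/4$ on $[0,2]$ | 2 |
| Worst of three draws | $1-(1-\tau)^3$ | $1-\lambda+2(\lambda/3)^{3/2}$ on $[0,3]$ | 3 |
| Exponential, $c=1-\exp(-1)$ | $(1-\exp(-\tau))/c$ | $1/c-\lambda+\lambda\log(c\lambda)$ on $[1/c-1,1/c]$ | 4 |

For $g(\tau)=\tau^a$ with $0<a<1$, we have $G(\lambda)=(1-a)(a/\lambda)^{a/(1-a)}$ when $\lambda\ge a$. The type is therefore 2 for $a=\frac12,\frac23,\frac34,\dots$, it is 3 for all other rational $a$, and it is 4 for irrational $a$.

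Case 4 of Theorem 4.2 excludes a uniform bound on the size. For the type 4 examples above, a single game already has no finite system.

**Proposition 5.1.** *Suppose that, on some open interval, the conjugate of $g_1$ is analytic and satisfies no nonzero polynomial equation. Then some $2\times3$ game with real data has a set of equilibria that is not semialgebraic.*

Coarse approximation remains possible for every type.

**Proposition 5.2.** *Let $\mathcal U\subseteq[0,1]^n$ and let $k\ge1$ be an integer. For arbitrary distortions there is a multi-linear system of size $O(NkL)$ for a nonempty set of $(1/k)$-equilibria.*

## 6 ILLUSTRATIVE EXAMPLE

The lower bounds concern the worst case, and a particular game may be easy for every type. Consider the inspection game with the data of Loizou (2016).

| | Inspect | Not inspect |
|---|---|---|
| Shirk | $(0,\,-\tilde h)$ | $(15,\,-15)$ |
| Work | $(15-\tilde c,\ \tilde v-15-\tilde h)$ | $(15-\tilde c,\ \tilde v-15)$ |

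Here $(\tilde c,\tilde v,\tilde h)\in[8,12]\times[16,24]\times[4,6]$, the means are the midpoints, and $s=4$. Let the employer (the column player) be risk neutral, and let the employee have any distortion $g$.

By Proposition 3.1, the worst-case cost of work is $8+4\hat g(1/2)$. It is attained by the path that has $\tilde c=12$ on $(0,\frac12)$ and $\tilde c=8$ afterwards, with the other parameters at their means. This path has deviation exactly 4.

Both risks are affine in the player's own strategy, and the pure best responses cycle. Hence the equilibrium is unique. The employee shirks with probability $1/3$, and the employer inspects with probability

$$\frac{8+4\hat g(1/2)}{15}.$$

This equals $2/3$ under risk neutrality, $11/15$ for the worst of two draws, and $4/5$ for CVaR or Value at Risk with $\varepsilon\le1/2$. For a risk-averse employee, this exact answer differs from the numerical profiles in Table 3 of Loizou (2016).

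## 7 CONCLUSIONS

For Loizou's ambiguity set, the algebraic nature of the conjugates decides whether the equilibria have a multi-linear system of linear, singly exponential, doubly exponential or unbounded size. Two questions about type 2 remain open. The first is the exact exponent between $\Omega(L)$ and $L^{O(1)}$. The second is whether a lower bound for general systems can be proved without a complexity assumption.

## REFERENCES

Aghassi, M. and Bertsimas, D. (2006). Robust game theory. *Mathematical Programming*, 107.

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

Cai, J., Li, J. Y.-M., and Mao, T. (2025). Distributionally robust optimization under distorted expectations. *Operations Research*.

Chen, L. and Sim, M. (2024). Robust CARA optimization. *Operations Research*.

Gangwani, B. and Sinha, A. (2026). Data-driven games with coherent risk measures. arXiv:2605.19302.

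Gärtner, B., Helbling, C., Ota, Y., and Takahashi, T. (2013). Large shadows from sparse inequalities. arXiv:1308.2495.

Hanasusanto, G. A., Kuhn, D., and Wiesemann, W. (2016). A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159.

Harsanyi, J. C. (1967). Games with incomplete information played by "Bayesian" players. *Management Science*, 14.

Klee, V. and Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III*. Academic Press.

Kuhn, D., Shafiee, S., and Wiesemann, W. (2025). Distributionally robust optimization. *Acta Numerica*. arXiv:2411.02549.

Loizou, N. (2016). Distributionally robust games with risk-averse players. arXiv:1610.00651.

Nash, J. (1951). Non-cooperative games. *Annals of Mathematics*, 54.

Pardalos, P. M. and Vavasis, S. A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1.

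Pesenti, S. M., Wang, Q., and Wang, R. (2024). Optimizing distortion riskmetrics with distributional uncertainty. *Mathematical Programming*.

Simon, J. (1975). *On Some Central Problems in Computational Complexity*. PhD thesis, Cornell University.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8.

Yaari, M. E. (1987). The dual theory of choice under risk. *Econometrica*, 55.

## APPENDIX

### Proof of Proposition 3.1

Drop the index $i$ and write the loss as $c^\top\tilde p$.

Let $Q\in\mathcal F$. On an enlarged probability space there is a uniform variable $T$ with $c^\top\tilde p=\chi(T)$, where $\chi$ is nonincreasing. The path $p(\tau)=\mathbb E[\tilde p\mid T=\tau]$ is admissible by Jensen's inequality, and $c^\top p=\chi$. By Fubini's theorem,

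$$\rho_g^Q(c^\top\tilde p)\le\rho_{\hat g}^Q(c^\top\tilde p)=\int\varphi\chi=\int\varphi\,c^\top p .$$

Conversely, take an admissible path and apply this construction to its law. This makes $c^\top p$ nonincreasing. By the rearrangement inequality, $\int\varphi\,c^\top p$ does not decrease.

Now replace $p$ by its average on each component of $\{\hat g>g\}$. Admissibility and monotonicity are preserved. So is the integral, because $\varphi$ is constant on each component. The law $Q$ of the new path lies in $\mathcal F$, and no tail probability of the loss lies in $\{\hat g>g\}$. Hence $\rho_g^Q=\rho_{\hat g}^Q=\int\varphi\,c^\top p$.

This proves the formula. Since $\mathcal C_i$ is bounded, $R_i$ is continuous and is convex in $x^i$. Kakutani's theorem gives an equilibrium. ∎

### Proof of Theorem 4.1

Averaging a path over the intervals on which $\varphi_i$ is constant preserves admissibility. So $\mathcal C_i$ is the polytope of points $m+\sum_l\alpha_l\lambda_ld_l$ with

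$$Wd_l\le h-Wm,\qquad\sum_l\alpha_ld_l=0,\qquad\sum_l\alpha_l\|d_l\|_1\le s .$$

Player $i$ maximizes $\min_{\bar p\in\mathcal C_i}\bar p^\top Yu^i$. By the minimax theorem, his optimal value is $v^*=\min_{\bar p\in\mathcal C_i}\max_j(Y^\top\bar p)_j$. Thus (1) is solvable exactly when $v\ge v^*$.

Attach the multipliers $\alpha_l\xi_l$, $-\beta$ and $\gamma$ to the three displayed constraints. Linear programming duality shows that (2) is solvable exactly when $\min_{\bar p\in\mathcal C_i}\bar p^\top Yx^i\ge v$. A common $v$ therefore exists exactly when $x^i$ is a best response. ∎

### Proof of Theorem 4.2

Case 1 follows from Theorem 4.1. For the other cases we use two standard facts (Basu et al., 2006, Chapters 7 and 14). They concern $T$ real polynomials of degree at most $D$ in $K$ variables, where $T,D,K\ge2$.

- **(S)** The polynomials realize at most $(TD)^{O(K)}$ sign patterns.
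- **(E)** A formula in these polynomials with at most two blocks of quantifiers is equivalent to a quantifier-free formula in at most $(TD)^{K^{O(1)}}$ polynomials of degree at most $D^{K^{O(1)}}$.

#### Step 1: The upper bounds

Let $V$ be the set of vertices of the cells into which the hyperplanes $p_j=m_j$ cut $\mathcal U$. Then $|V|\le\binom{n+r}{n}\le2^L$. For $v\in V$ put

$$a_v=-\pi_i(v;x),\qquad b_v=\beta^\top v+\gamma\|v-m\|_1 .$$

The measurable paths in $\mathcal U$ form a convex weak-\* compact set. The Lagrangian for the two admissibility constraints is concave and upper semicontinuous in the path, and affine in $(\beta,\gamma)$. So the minimax theorem of Sion (1958) applies. The integrand of the Lagrangian is affine on each cell, and is therefore maximized in $V$. This gives

$$R_i(x)=\inf_{\beta,\ \gamma\ge0}\Phi_i(x,\beta,\gamma),\qquad
\Phi_i=\beta^\top m+\gamma s+\int_0^1\max_{v\in V}\big(a_v\varphi_i(\tau)-b_v\big)\,d\tau. \tag{3}$$

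Let $v_0,\dots,v_J$ be the lines on the upper envelope of $\lambda\mapsto a_v\lambda-b_v$, in order of increasing slope. The integral in (3) equals

$$a_{v_0}-b_{v_0}+\sum_{j=1}^J(a_{v_j}-a_{v_{j-1}})\,G_i\!\left(\frac{b_{v_j}-b_{v_{j-1}}}{a_{v_j}-a_{v_{j-1}}}\right). \tag{4}$$

Break ties between identical lines by a fixed order. The envelope is then determined by the signs of the differences $a_v-a_{v'}$ and $b_v-b_{v'}$, and by the orientations of the triples of points $(a_v,b_v)$. The piece of $G_i$ used in each term is determined by the signs of $b_v-b_{v'}-\lambda^*(a_v-a_{v'})$, where $\lambda^*$ runs over the endpoints of the pieces. These are $2^{O(L)}$ polynomials of bounded degree in $O(L)$ variables. By (S), they have $2^{O(L^2)}$ sign patterns.

The strategy $x^i$ is a best response exactly when

$$\forall\,u^i\in S_{a_i},\ \beta',\ \gamma'\ge0,\ \delta>0\quad\exists\,\beta,\ \gamma\ge0:\quad
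\Phi_i(x,\beta,\gamma)<\Phi_i((x^{-i},u^i),\beta',\gamma')+\delta .$$

For types 1 and 2, expression (4) is a rational function of degree $2^{O(L)}$ on each sign pattern. We apply (E) with $K=O(L)$.

For type 3, we add at most $2|V|$ existential variables for the values of $G_i$. They are constrained by polynomials of bounded degree, and we apply (E) with $K=2^{O(L)}$.

The set of equilibria is thus determined by the signs of $T$ polynomials in $x$ of degree at most $D$. Here $T,D\le2^{L^{O(1)}}$ in case 2, and $T,D\le2^{2^{O(L)}}$ in case 3.

It remains to turn this description into a system. By (S), we must exclude at most $(TD)^{O(L)}$ sign patterns. Excluding one pattern is a disjunction of at most $2T$ conditions of the form $P_j(x)\ge0$ or $P'_k(x)>0$. Such a disjunction holds exactly when there are $w_j,w'_k\ge0$ with

$$\sum_jw_jP_j(x)\ge0,\qquad\sum_jw_j+\sum_kw'_kP'_k(x)\ge1 .$$

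Indeed, one true condition gives a solution. If all conditions fail, the first inequality forces $w=0$, and then the second cannot hold.

Introduce a new variable for the product of each $w_j$ or $w'_k$ with each monomial in $x$ of degree at most $D$. Each new variable is defined by an equation that sets it equal to one coordinate of $x$ times an earlier variable. The result is a multi-linear system of size $(TD)^{O(L)}$. This proves both upper bounds.

#### Step 2: Test games

Let player 1 have the largest type, and write $g,\varphi,G$ for his functions. Let $\Delta=\{u\in\mathbb R^2_+:u_1+u_2\le1\}$, and fix $q_1,q_2>0$ with $q_1+q_2<1$.

Let $\mathcal K\subseteq\Delta\times[0,1]^d$, with $d\ge0$, be a polytope containing $\bar q=(q_1,q_2,\frac12,\dots,\frac12)$. We write its points as $(u,z)$. For $t>0$ put

$$R_{\mathcal K}(t)=\sup\int_0^1\varphi(\tau)\big(tu_2(\tau)-u_1(\tau)\big)\,d\tau ,$$

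where the supremum is over measurable paths in $\mathcal K$ with mean $\bar q$.

In the *test game* of $\mathcal K$, the losses of player 1 against player 2 are

$$\begin{pmatrix}1-u_1&u_2&0&z_1&\cdots&z_d\\0&0&1&0&\cdots&0\end{pmatrix},\qquad(u,z)\in\mathcal K .$$

Any further players have two actions, and this matrix applies when all of them choose the first. All other payoffs are zero. The mean corresponds to $\bar q$, and $s=n$, which makes the deviation constraint redundant. If $\mathcal K$ is given by $O(d+1)$ inequalities, then $L=O(d+1)$.

Call a function on $(0,\infty)$ *$M$-simple* if its graph is covered by the zero sets of $2^{M+1}$ nonzero polynomials of degree at most $M$. This property is preserved when the function is multiplied by a nonzero constant or an affine function is added. It is also preserved under pointwise limits: normalize the coefficient vectors, pass to a subsequence along which all of them converge, and note that at each $t$ some one index is used infinitely often.

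**Lemma A.1.** *If the equilibria of the test game have a multi-linear system of size at most $M$, then $R_{\mathcal K}$ is $M$-simple.*

*Proof.* For $t,y>0$, consider the profile with

$$x^1=(\tfrac12,\tfrac12),\qquad x^2=\frac{(1,t,y,0,\dots,0)}{1+t+y},$$

in which any further players choose their first action. Only player 1 has nonzero payoffs. His risk from the strategy $(\theta,1-\theta)$ is

$$\frac{\theta\,(1+R_{\mathcal K}(t))+(1-\theta)\,y}{1+t+y}.$$

So the profile is an equilibrium exactly when $y=1+R_{\mathcal K}(t)$. The constant path shows that this value is positive.

Substitute the profile into the system and multiply by $1+t+y$. All entries become affine in $(t,y)$. The matrix $[A\mid b]$ then has at most $2^{M+1}$ minors, each of degree at most $M$.

The signs of these minors determine solvability. To see this, note that a minimal face of a nonempty polyhedron $\{Aw\le b\}$ contains a point with $w_J=A_{IJ}^{-1}b_I$ and all other coordinates zero, for some nonsingular, possibly empty, submatrix $A_{IJ}$. Every slack at such a point is zero or, up to a fixed sign, a quotient of two minors.

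Suppose that at some point of the graph $y=1+R_{\mathcal K}(t)$, only the identically zero minors vanished. Then a whole neighbourhood of that point would lie in the graph, which is impossible. ∎

#### Step 3: Cutting a corner of the triangle

Let $q_2$ and $1-q_1$ be continuity points of $\varphi$ such that

$$\lambda_1:=\varphi(1-q_1)<\lambda_2:=\varphi(q_2).$$

For $0<2\eta<\min\{q_1,q_2,\frac1{16}\}$ put

$$\omega(\eta)=\max\{\varphi(q_2-2\eta)-\lambda_2,\ \lambda_1-\varphi(1-q_1+2\eta)\}.$$

Then $\omega(\eta)\to0$ as $\eta\to0$. Define the affine function $\Lambda(t)=t\hat g(q_2)+\hat g(1-q_1)-1$.

**Lemma A.2.** *Suppose that a polytope $\mathcal K\subseteq\Delta\times[0,1]^d$ has the following properties.*

- *(a) It contains $\{(1,0),(0,1)\}\times[\frac13,\frac23]^d$.*
- *(b) For all $A,B\ge0$, the minimum $H(A,B)$ of $Au_1+Bu_2$ over $\mathcal K$ is attained at a point with $u_1,u_2\le\eta$.*
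- *(c) Either $d=0$ or $q_1+q_2\ge\frac78$.*

*Then $\bar q\in\mathcal K$, and*

$$\Big|R_{\mathcal K}(t)-\Lambda(t)+\int_{q_2}^{1-q_1}H\big(\varphi-\lambda_1,\ t(\lambda_2-\varphi)\big)\,d\tau\Big|\le(1+t)\,\eta\,\omega(\eta).$$

*Proof.* Put $A=\varphi-\lambda_1$ and $B=t(\lambda_2-\varphi)$. Every path with mean $\bar q$ satisfies

$$\int\varphi\,(tu_2-u_1)=t\lambda_2q_2-\lambda_1q_1-\int(Au_1+Bu_2).$$

We minimize $Au_1+Bu_2$ pointwise. For $\tau<q_2$ the minimum is $B$, attained at $u=(0,1)$. For $\tau>1-q_1$ it is $A$, attained at $u=(1,0)$. In between it is $H(A,B)$. Substituting these minima gives the upper bound $\Lambda(t)-\int_{q_2}^{1-q_1}H$.

For the lower bound, start from this minimizing path. On the middle interval, choose the minimizers measurably among the vertices of $\mathcal K\cap\{u_1,u_2\le\eta\}$. The mean of $u_k$ is then $q_k+e_k$, where $0\le e_k\le\eta$.

By (a), $H(1,0)=0$. By (b), $\mathcal K$ therefore has a point with $u=(0,\eta')$ and $\eta'\le\eta$. Use this point on the interval of length $e_2/(1-\eta')\le2\eta$ that ends at $q_2$. This corrects the mean of $u_2$, leaves $u_1$ unchanged, and raises $\int(Au_1+Bu_2)$ by at most $t\eta\omega(\eta)$. The symmetric change just after $1-q_1$ corrects the mean of $u_1$ and costs at most $\eta\omega(\eta)$.

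If $d>0$, the unmodified parts of the two outer intervals have measure at least $q_1+q_2-4\eta\ge\frac34$. On them, set $z$ equal to the constant that makes the overall mean of each $z_j$ equal to $\frac12$. Each coordinate of this constant is within $(\frac14\cdot\frac12)/\frac34=\frac16$ of $\frac12$. By (a), the path stays in $\mathcal K$. Its mean is $\bar q$, which also shows that $\bar q\in\mathcal K$. ∎

Define

$$\psi(t)=(1+t)\,G\Big(\frac{\lambda_1+t\lambda_2}{1+t}\Big).$$

With $\lambda^*=(\lambda_1+t\lambda_2)/(1+t)$, the positive part of $\min\{\lambda-\lambda_1,\ t(\lambda_2-\lambda)\}$ equals

$$[\lambda-\lambda_1]^+-(1+t)[\lambda-\lambda^*]^++t[\lambda-\lambda_2]^+ .$$

Consequently

$$\int_{q_2}^{1-q_1}\min\{\varphi-\lambda_1,\ t(\lambda_2-\varphi)\}\,d\tau=G(\lambda_1)+tG(\lambda_2)-\psi(t). \tag{5}$$

#### Step 4: The lower bound for type 4

Take $d=0$ and the quadrilateral

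$$\mathcal Q_\eta=\{u\ge0:\ \eta\le u_1+u_2\le1\}.$$

Here $H(A,B)=\eta\min\{A,B\}$. Lemma A.2 and (5) give

$$\lim_{\eta\to0}\frac{R_{\mathcal Q_\eta}(t)-\Lambda(t)}{\eta}=\psi(t)-G(\lambda_1)-tG(\lambda_2). \tag{6}$$

All these test games have the same dimension $L_0$. Suppose that $\Sigma(L_0)\le M<\infty$. By Lemma A.1 and (6), $\psi$ is $M$-simple. So its graph lies in one algebraic curve of degree at most $D=M2^{M+1}$.

The graph of $G$ over $(\lambda_1,\lambda_2)$ is the image of the graph of $\psi$ under a projective transformation. It therefore also lies in a curve of degree at most $D$.

Since $g$ is of type 4, $\varphi$ is not constant. Let $q_2\downarrow0$ and $1-q_1\uparrow1$ through continuity points of $\varphi$. The polynomials of degree at most $D$ that vanish on the corresponding graphs form a decreasing sequence of nonzero finite-dimensional spaces. Hence one nonzero polynomial vanishes on the graph of $G$ over $(\varphi(1-),\varphi(0+))$. On each side of this interval, $G$ is affine.

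Away from finitely many values of $\lambda$, a plane algebraic curve consists of finitely many disjoint continuous semialgebraic branches. The continuous function $G$ follows one branch on each of the resulting intervals. So $G$ is semialgebraic, a contradiction. This proves case 4.

#### Step 5: A corner with exponentially many edges

Let $d\ge3$ and $0<\sigma\le\frac13$. With the convention $z_0=0$, the Klee–Minty cube is

$$Z=\{z\in\mathbb R^d:\ \sigma z_{j-1}\le z_j\le1-\sigma z_{j-1},\ j=1,\dots,d\}.$$

It satisfies $[\frac13,\frac23]^d\subseteq Z\subseteq[0,1]^d$. Its vertices $z(b)$ are indexed by $b\in\{0,1\}^d$. The lower bound on $z_j$ is tight if $b_j=0$, and the upper bound is tight if $b_j=1$. Thus $z_1(b)=b_1$ and $|z_j(b)-b_j|\le\sigma$.

The maps $y\mapsto\sigma y$ and $y\mapsto1-\sigma y$ send $[0,1]$ to intervals at distance at least $\sigma$. By induction on $d$, the $2^d$ numbers $z_d(b)$ are at least $\sigma^{d-1}$ apart.

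Put $\ell(z)=\sum_j\sigma^{2(d-j)}(z_j-\sigma z_{j-1})$. Telescoping gives

$$\ell(z)-z_d^2=\sum_{j=1}^d\sigma^{2(d-j)}(z_j-\sigma z_{j-1})(1-\sigma z_{j-1}-z_j).$$

So $\ell(z)\ge z_d^2$ on $Z$, with equality at every vertex. In particular, $0\le\ell\le1$ on $Z$.

Let $F$ be a maximum of finitely many affine functions with $0\le F(z)\le z_1$ on $Z$. Let $0\le\nu\le1$ and $0<\kappa\le\frac12$. Put

$$f=\ell+\nu F,\qquad\xi(z)=\big(1-z_d,\ z_d+\kappa f(z)\big)\in[0,2]^2 .$$

Let $\mathcal K_\eta$ be the polytope of all $(u,z)\in\Delta\times Z$ such that

$$u_1+u_2\ge\tfrac\eta2\big(\xi_1(z)+\xi_2(z)\big),\qquad2u_1+u_2\ge\tfrac\eta2\big(2\xi_1(z)+\xi_2(z)\big). \tag{7}$$

**Lemma A.3.** *The polytope $\mathcal K_\eta$ satisfies (a) and (b), and*

$$H(A,B)=\tfrac\eta2\min_{z\in Z}\big(A\xi_1(z)+B\xi_2(z)\big).$$

*Proof.* Property (a) holds because the right-hand sides in (7) are below 1. Every point $(\frac\eta2\xi(z),z)$ lies in $\mathcal K_\eta$ and has $u_1,u_2\le\eta$. It suffices to show that one of these points is a minimizer.

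If $B\le A\le2B$, this follows by taking a nonnegative combination of the inequalities (7).

If $A\le B$, then $Au_1+Bu_2\ge A(u_1+u_2)\ge\frac\eta2A$. This value is attained with $z=0$.

If $A\ge2B$, then

$$Au_1+Bu_2\ge B(2u_1+u_2)\ge\tfrac\eta2B\,(2-z_d+\kappa z_d^2)\ge\tfrac\eta2B\,(1+\kappa).$$

This value is attained with $z=(0,\dots,0,1)$. ∎

#### Step 6: The lower bounds for types 2 and 3

Choose an open interval $I$ on which $G$ is analytic and algebraic, with $G''>0$. For type 2, $G$ is rational on $I$. For type 3, choose $I$ so that it is not.

On $I$, the number $-G'(\lambda)$ is the measure of $\{\varphi>\lambda\}$. So on the interval $-G'(I)$, the function $\varphi$ is the inverse of $-G'$. Choose $q_2<1-q_1$ in this interval, at distance at most $\frac18$, so that (c) holds. Choose them also so that $\lambda_1$ and $\lambda_2$ avoid the finitely many branch points of the splitting field of $G|_I$ over $\mathbb C(\lambda)$.

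We define a finite set $\mathcal B\subset\mathbb C\setminus\{0\}$ as follows.

- For type 2, $\mathcal B$ is the set of finite poles of $\psi$. It is nonempty. A finite pole of $G$ gives a pole of $\psi$, and if $G$ is a polynomial, its degree is at least 2 and $-1$ is a pole of $\psi$.
- For type 3, $\mathcal B$ is the set of branch points of the splitting field of $\psi$ over $\mathbb C(t)$. By the choice of $\lambda_1$ and $\lambda_2$, neither $0$ nor $\infty$ is a branch point.

Fix $\kappa$ so small that the sets $\mathcal B/\theta$, for $\theta\in[1,1+2\kappa]$, are pairwise disjoint. Take $\sigma=\frac13$ and $F=0$. Let $0=\zeta_0<\dots<\zeta_J=1$ be the numbers $z_d(b)$, so that $J=2^d-1$. Put

$$\alpha_j=\zeta_j-\zeta_{j-1}>0,\qquad\theta_j=1+\kappa(\zeta_j+\zeta_{j-1}).$$

The vertices of $Z$ have images $(1-\zeta_j,\ \zeta_j+\kappa\zeta_j^2)$ under $\xi$. Consecutive images differ by $\alpha_j(-1,\theta_j)$, and the $\theta_j$ are strictly increasing in $(1,1+2\kappa)$. Hence

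$$H(A,B)=\tfrac\eta2\sum_{j=1}^J\alpha_j\min\{A,\theta_jB\}.$$

By Lemma A.2 and (5), as $\eta\to0$ the functions $\frac2\eta(R_{\mathcal K_\eta}-\Lambda)$ converge pointwise to an affine function plus

$$\Psi(t)=\sum_{j=1}^J\psi_j(t),\qquad\psi_j(t)=\alpha_j\psi(\theta_jt).$$

The test games have dimension at most $Cd$, for a constant $C$. Put $M=\Sigma(Cd)$. By Lemma A.1, $\Psi$ is $M$-simple. Since $\Psi$ is analytic, a single nonzero polynomial $P$ of degree at most $M$ satisfies $P(t,\Psi(t))\equiv0$.

*Type 2.* The summands $\psi_j$ have nonempty, pairwise disjoint sets of finite poles. So $\Psi=P_1/P_2$ in lowest terms, with $\deg P_2\ge J$. The irreducible polynomial $P_2(t)y-P_1(t)$ divides $P(t,y)$. Thus $M\ge2^d-1$.

*Type 3.* Work in an algebraic closure of $\mathbb C(t)$ that contains all the $\psi_j$. Let $E_j$ be the splitting field of $\psi_j$, and let $E'_j$ be the compositum of the $E_k$ with $k\ne j$.

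The field $E_j$ ramifies only over $\mathcal B/\theta_j$, and $E'_j$ is unramified there. So $E_j\cap E'_j$ is unramified over the whole Riemann sphere. By the Riemann–Hurwitz formula, it equals $\mathbb C(t)$. It follows that the Galois group of $E_1\cdots E_J$ is the product of the Galois groups of the $E_j$.

Suppose that an automorphism $\chi$ fixes $\Psi$. For each $j$,

$$\chi\psi_j-\psi_j=-\sum_{k\ne j}(\chi\psi_k-\psi_k)\in E_j\cap E'_j=\mathbb C(t).$$

This element has trace zero, so it is zero. The stabilizer of $\Psi$ is therefore the product of the stabilizers of the $\psi_j$. Each of these has index at least 2 in its factor, because $\psi_j$ is not rational. So $\Psi$ has at least $2^J$ conjugates, and $M\ge2^{2^d-1}$.

Taking $d=\lfloor L/C\rfloor$ completes the proof of Theorem 4.2. ∎

### Proof of Theorem 4.3

We reduce from counting the satisfying assignments of a CNF formula, which is #P-complete (Valiant, 1979).

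Let $I$ be an open interval on which $G$ is $C^3$ and $G''>0$. Fix rational numbers $q_2<1-q_1$ in $-G'(I)$, at distance at most $\frac18$. As in Step 6, $\varphi$ is the inverse of $-G'$ there, so $\omega(\eta)=O(\eta)$. Implied constants below depend only on $g_1$, $q_1$ and $q_2$.

**Encoding the formula.** Let the variables be $b_2,\dots,b_d$, with no variable repeated within a clause. By adding unused variables, we may assume that $d$ is large. Read the literals as $z_j$ and $1-z_j$, and put

$$F(z)=\max\Big\{0,\ \max_{\text{clauses }C}\Big(z_1-\sum_{\text{literals }y\in C}y(z)\Big)\Big\}.$$

Then $0\le F\le z_1$ on $Z$, and $F$ is $d$-Lipschitz in the maximum norm. If $b_1=0$, then $F(z(b))=0$. If $b_1=1$, then $F(z(b))$ is within $d\sigma$ of the indicator that $(b_2,\dots,b_d)$ falsifies the formula. Let $\bar F$ be the fraction of falsifying assignments. Set

$$\sigma=\kappa=4^{-d},\qquad\nu=\sigma^{2d},\qquad\eta=\sigma^{4d}.$$

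The polytope $\mathcal K_\eta$ then has a rational description of polynomial length. Write $R[F]=R_{\mathcal K_\eta}(1)$. Define $R[0]$ and $R[z_1]$ in the same way, with the functions $0$ and $z_1$ in place of $F$.

**The effect of $F$ on the corner.** Put

$$E(\mu)=\min_Z(\ell+\nu F-2\mu z_d)-\min_Z(\ell-2\mu z_d).$$

At a vertex, $\ell-2\mu z_d=(z_d-\mu)^2-\mu^2$. So $z(b)$ attains the second minimum on the *cell* of $b$, which is the set of $\mu$ for which $z_d(b)$ is a nearest vertex value. On this cell, $0\le E\le\nu F(z(b))$.

Suppose that $\mu$ lies in the cell of $b$, at distance at least $\sigma^d$ from its boundary. At every other vertex, $\ell-2\mu z_d$ is then larger by at least $2\sigma^{d-1}\sigma^d\ge d\nu$. On the other hand, moving a total weight $\theta$ from $z(b)$ to other vertices lowers $\nu F$ by at most $d\nu\theta$. Hence $E(\mu)=\nu F(z(b))$.

We next compute the lengths of the cells. For fixed $b_3,\dots,b_d$, the coordinate $z_d$ is an affine function of $z_2\in[0,1]$ with slope $\pm\sigma^{d-2}$. These $2^{d-2}$ functions have disjoint ranges. The four vertex values of $z_2$ are $0,\sigma,1-\sigma,1$, and the middle two are those with $b_1=1$. So every cell with $b_1=1$ lies in $[0,1]$ and has the same length $c=\sigma^{d-2}(1-\sigma)/2$. Therefore $E$ vanishes outside $[0,1]$, and

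$$\int_0^1E(\mu)\,d\mu=\nu c\,2^{d-1}\big(\bar F+O(d\sigma)\big). \tag{8}$$

**The effect of $F$ on the risk.** When $A/B=1+2\kappa\mu$, Lemma A.3 reads

$$H(A,B)=\tfrac\eta2\Big(A+\kappa B\min_Z(f-2\mu z_d)\Big).$$

Apply Lemma A.2 with $t=1$. Substitute first $\lambda=\varphi(\tau)$, and then $\theta=(\lambda-\lambda_1)/(\lambda_2-\lambda)=1+2\kappa\mu$. Direct differentiation gives

$$(\lambda_2-\lambda)\,G''(\lambda)\,d\lambda=\psi''(\theta)\,d\theta .$$

Hence

$$R[0]-R[F]=\eta\kappa^2\int_0^1E(\mu)\,\psi''(1+2\kappa\mu)\,d\mu+O(\eta^2).$$

The function $\psi$ is $C^3$, and $\psi''(1)>0$. Put $\Gamma=\eta\kappa^2\nu c\,2^{d-1}\psi''(1)$, so that $\eta^2/\Gamma=O(\sigma^d)$. By (8),

$$R[0]-R[F]=\Gamma\big(\bar F+O(d\sigma)\big).$$

The same computation applies to the function $z_1$, with $1$ in place of $\bar F$. Thus

$$\frac{R[0]-R[F]}{R[0]-R[z_1]}=\bar F+O(d\,4^{-d}). \tag{9}$$

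This remains true if the three values are known only to within $O(\eta^2)$. For large $d$ the error is below $2^{-d}$. Since $\bar F$ is a multiple of $2^{1-d}$, rounding recovers it exactly.

**Reading the risk from a game.** For each of the three polytopes, put $X=(2+u_2-u_1)/4$. Its worst-case risk is

$$R^*=\frac{2+R_{\mathcal K_\eta}(1)}4\in\big[\tfrac14,\tfrac34\big].$$

Let the losses of player 1 and the payoffs of player 2 be, respectively,

$$\begin{pmatrix}X&X&u_1&u_2&z_1&\cdots&z_d\\ \vartheta&1&0&0&0&\cdots&0\end{pmatrix},\qquad
\begin{pmatrix}1&0&-1&\cdots&-1\\0&1&-1&\cdots&-1\end{pmatrix}.$$

Here $\vartheta$ is a rational constant, $(u,z)\in\mathcal K_\eta$, the mean corresponds to $\bar q$, and $s=n$.

The pure profile $(1,1)$ is an equilibrium exactly when $R^*\le\vartheta$. Binary search on $\vartheta$ finds $R^*$ to within $\eta^2$ with $O(d^2)$ queries. This proves the first statement.

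For the second statement, take $\vartheta=0$. Let $(x,y)$ be a $\delta$-equilibrium with $0\le\delta<\frac18$. The columns after the second have total weight at most $\delta$. So the risk of every strategy $x'$ of player 1 is within $\delta$ of $x'_1R^*+x'_2y_2$, and $x$ minimizes this expression to within $3\delta$.

If $y_2>R^*+12\delta$, then $x_2\le\frac14$ and $y_2\ge\frac14$. Player 2 gains at least $\frac18$ by moving the weight of column 2 to column 1, which is impossible.

If $y_2<R^*-12\delta$, then $x_1\le\frac14$ and $y_1\ge\frac14$. The opposite move gains at least $\frac18$, which is again impossible.

Hence $|y_2-R^*|\le12\delta$. For $\delta=0$, this shows that the unique equilibrium is $x=(\frac12,\frac12)$, $y=(1-R^*,R^*,0,\dots,0)$. Taking $\delta=\eta^2$ and using (9) proves the second statement. ∎

### Proof of Corollary 4.4

Restrict a general system of size at most $M$, where $M\ge2$, to the profiles used in Lemma A.1, and clear denominators. We obtain at most $M$ polynomials of degree at most $M+3$ in at most $M+2$ variables. By (E), the graph of $1+R_{\mathcal K}$ is determined by the signs of $2^{M^{O(1)}}$ polynomials of degree $2^{M^{O(1)}}$.

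As in Lemma A.1, $R_{\mathcal K}$ is then $M'$-simple, with $M'=2^{M^{O(1)}}$. Step 4 applies unchanged. For type 3, Step 6 gives $M'\ge2^{2^d-1}$, so $M\ge2^{\Omega(L)}$.

For the last statement, recall that deciding whether a CNF formula has at least a given number of satisfying assignments is PP-complete (Simon, 1975). Suppose that the algorithm exists, and apply it to the three games with $\vartheta=0$ from the previous proof. Their equilibria are unique, so the conjunction of the three systems determines $R[0]$, $R[F]$ and $R[z_1]$.

The denominator in (9) is positive. So the counting threshold is met exactly when these three values satisfy one rational linear inequality. Adding this inequality gives a polynomial-time reduction to the existential theory of the reals. ∎

### Proof of Proposition 5.1

Shrink the interval so that $G''>0$ on it, and choose $q_1,q_2$ so that $\lambda_1<\lambda_2$ lie in it. We use the $2\times3$ test games of the quadrilaterals $\mathcal Q_\eta$.

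Apply (3) and (4) without the redundant deviation constraint, with multipliers $-\mu_1$ and $t\mu_2$ for the means of $u_1$ and $u_2$. Then $R_{\mathcal Q_\eta}(t)$ is the infimum of a convex function of $(\mu_1,\mu_2)$. For $\mu_1<\mu_2$, this function equals

$$t\mu_2q_2+\mu_1(1-q_1)-1+(1-\eta)\big(G(\mu_1)+tG(\mu_2)\big)+\eta(1+t)\,G\Big(\frac{\mu_1+t\mu_2}{1+t}\Big).$$

At $\eta=0$ this expression has a nondegenerate critical point at $(\lambda_1,\lambda_2)$. By the implicit function theorem, the critical point continues analytically in $(\eta,t)$ on a rectangle $(-\eta_0,\eta_0)\times\mathcal T$ around $(0,1)$. For $\eta>0$ it is a global minimizer, by convexity. So $R_{\mathcal Q_\eta}(t)$ extends analytically to this rectangle.

Suppose that all these games have semialgebraic sets of equilibria. By the first part of the proof of Lemma A.1, every $R_{\mathcal Q_\eta}$ is semialgebraic. Hence there is a $D$ such that, for uncountably many $\eta$, the functions

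$$t^jR_{\mathcal Q_\eta}(t)^k,\qquad j+k\le D,$$

are linearly dependent on $\mathcal T$. Linear dependence means that all determinants formed by evaluating these functions at points of $\mathcal T$ vanish. Each determinant is analytic in $\eta$, so the dependence holds for every $\eta\in(0,\eta_0)$.

Normalize the coefficients and pass to the limit (6). Then $\psi$ satisfies a nonzero polynomial equation on $\mathcal T$. So $G$ satisfies one on a subinterval, and by analyticity on the whole interval. This contradicts the hypothesis. ∎

### Proof of Proposition 5.2

Interpolate $\hat g_i$ linearly at $\tau=1$ and at the first points where it takes the values $0,\frac1k,\dots,1$. The result $g'_i$ is a concave distortion with at most $k+1$ pieces, and $0\le\hat g_i-g'_i\le\frac1k$.

The losses range over an interval of length 1. By Definition 3.1 and Proposition 3.1, the corresponding worst-case risks satisfy $0\le R_i-R'_i\le\frac1k$. The game with the distortions $g'_i$ has an equilibrium, and each of its equilibria $x$ satisfies

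$$R_i(x)\le R'_i(x)+\tfrac1k\le R'_i(x^{-i},u^i)+\tfrac1k\le R_i(x^{-i},u^i)+\tfrac1k$$

for all $i$ and $u^i$. Theorem 4.1 describes these equilibria by a system of size $O(NkL)$. ∎
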